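# The complexity of the existence of optimal predictable stopping times for continuous rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal stopping over predictable stopping times, for continuous square integrable rewards evaluated by a predictable $g$-expectation with a Lipschitz driver. The filtration is separable, initially trivial and carries a Brownian motion; it need not be quasi-left continuous. We attach to it a height $h$, a countable ordinal or $\infty$, which measures how many martingale jumps can follow one another. The first part decides whether an optimal predictable time exists, by a transfinite iteration of reflected BSDEs and compensators. When $h$ is countable, $h$ steps suffice. The second part gives lower bounds. The set of rewards that have an optimal predictable time is the whole space if and only if $h=1$. If $h$ is countable, this set is Borel, and its rank is $h$ up to a finite error. If $h=\infty$, as in the Wiener–Poisson filtration, it is complete analytic, so no Borel condition on the reward characterizes existence. In all cases it is comeagre.

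**Keywords:** predictable stopping time, optimal stopping, reflected BSDE, $g$-expectation, compensator, Borel hierarchy, complete analytic set.

## 1. Introduction

Nonlinear backward stochastic differential equations (BSDEs) go back to Pardoux and Peng [15]. El Karoui and Huang [7] extended them to general filtrations. Their reflected version, due to El Karoui et al. [8], describes optimal stopping under the associated $g$-expectation. It is now understood for general filtrations and irregular obstacles [2, 10]. If the reward is continuous and all stopping times are allowed, an optimal one always exists.

An agent who cannot react at the very instant of a shock can use only predictable stopping times. The linear problem of such an agent was studied by El Karoui [5, 6]. Bouhadou and Ouknine [3] introduced the predictable $g$-expectation $\mathcal E^{p,g}$ and the problem
$$
\sup_{\tau\in\mathcal T^p}\mathcal E^{p,g}_{0,\tau}(\xi_\tau),\tag{1.1}
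$$
where $\mathcal T^p$ is the set of predictable times with values in $[0,T]$. They recall El Karoui's remark that conditions for existence are hard to find. In Section 5 of the arXiv version they state that the supremum is attained under two semicontinuity conditions on $\xi$, both of which hold for every continuous reward.

That statement needs a further hypothesis. Elmansouri, Ouknine and Ouknine [9] observe that a continuous reward can fail to have an optimal predictable time, because the optimal rule may be totally inaccessible. They prove attainment among divided stopping times, as El Karoui [6] did in the linear case (see also Bank and Besslich [1]). Their sufficient condition for attainment in (1.1) assumes, among other things, that the time underlying the optimal divided time is predictable [9, Corollary 8.6].

We ask how far such conditions can be improved. Let $\mathcal C$ be the Banach space of continuous square integrable rewards. Let $\mathrm{Sol}(g)\subset\mathcal C$ be the set of rewards for which (1.1) is attained. Starting from $R_0=T$, go back to the earliest stopping time $R_1$ such that no martingale jumps strictly between $R_1$ and $R_0$, and repeat this transfinitely. The *height* $h$ of the filtration is the number of steps needed to reach $0$, and $h=\infty$ if $0$ is never reached.

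For every Lipschitz driver, and every separable, initially trivial filtration carrying a Brownian motion, Theorem 5.1 states the following.

- $\mathrm{Sol}(g)=\mathcal C$ if and only if $h=1$.
- If $h$ is a countable ordinal, then $\mathrm{Sol}(g)$ is Borel, and its rank $r$ satisfies $h\le r+1$ and $r<h+\omega$.
- If $h=\infty$, then $\mathrm{Sol}(g)$ is complete analytic, and in particular not Borel.

The last case includes the Wiener–Poisson filtration. It also includes a Brownian filtration enlarged by independent coin tosses at the times $T(1-2^{-n})$, $n\ge1$. In these filtrations every Borel sufficient condition misses some solvable reward, and every Borel necessary condition admits an unsolvable one. Moreover, no Borel function of the reward returns an optimal predictable time whenever one exists.

Let us situate these results in the literature. The first assertion is elementary and close to the observation in [9]. The main contributions are the other two and the existence criterion of Theorem 4.1; we have not found them elsewhere. Lemmas 3.1 and 3.2 are classical in substance [6, 8, 9, 13]. Transfinite iterations are familiar in Borel dynamic programming, see Maitra and Sudderth [14]. The description of Borel sets by iterated cofinite limits is classical, see Katětov [11], and so are the uses we make of König's lemma and Baire's theorem. The new construction is Proposition 5.2, which turns the quantifier "for all but finitely many" into a predictable stopping problem.

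**Organisation of the paper.** Section 2 contains the definitions. Section 3 removes the driver by a homeomorphism of $\mathcal C$. Section 4 gives the existence criterion and the upper bounds. Section 5 proves the lower bounds and the main theorem. Section 6 computes heights and proves generic existence. Two technical lemmas are proved in the Appendix.

## 2. Preliminaries and definitions

Fix $T>0$ and a filtration $\mathbb F=(\mathcal F_t)_{t\in[0,T]}$ satisfying the usual conditions. Throughout the paper we assume:

- there is a one-dimensional $\mathbb F$-Brownian motion $W$;
- $\mathcal F_0$ is trivial and $L^2(\mathcal F_T)$ is separable.

Martingales are càdlàg. Relations between random variables hold almost surely, and relations between random sets hold up to evanescence. We refer to [4] for the general theory of processes, and use the following notation.

- $\mathcal T$ is the Polish space of $[0,T]$-valued stopping times, with distance $E|\sigma-\tau|$. The subset $\mathcal T^p$ consists of those whose graph $[\![\tau]\!]$ is predictable.
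- $\mathcal S^2$ is the space of càdlàg adapted processes with $\|\xi\|^2:=E\sup_t|\xi_t|^2<\infty$. Its continuous elements form the separable Banach space $\mathcal C$.
- $\mathbb H^2$ is the space of predictable $Z$ with $E\int_0^TZ_t^2\,dt<\infty$.
- $\mathcal M^{2,\perp}$ is the space of square integrable martingales that start at $0$ and are orthogonal to $W$.

**Definition 2.1 (Driver, $g$-expectation).** A *Lipschitz driver* is a function $g(t,y,z)$ that is predictable for fixed $(y,z)$, uniformly Lipschitz in $(y,z)$, and satisfies $g(\cdot,0,0)\in\mathbb H^2$. For $\tau\in\mathcal T$ and $\zeta\in L^2(\mathcal F_\tau)$, put $\mathcal E^g_{0,\tau}(\zeta)=X_0$, where $(X,z,m)\in\mathcal S^2\times\mathbb H^2\times\mathcal M^{2,\perp}$ solves
$$
X_t=\zeta+\int_t^\tau g(u,X_u,z_u)\,du-\int_t^\tau z_u\,dW_u-(m_\tau-m_t),\qquad t\le\tau .
$$

**Remark 2.2.** The operator $\mathcal E^{p,g}$ of [3] is defined by the same equation with $m_{\tau-}-m_{t-}$ as last term. If $\tau$ is predictable and $\zeta$ is $\mathcal F_{\tau-}$-measurable, then $\Delta m_\tau=\zeta-X_{\tau-}$ is $\mathcal F_{\tau-}$-measurable and conditionally centred, hence zero. So $X_-$, with $X_{0-}=X_0$, solves the equation of [3]. Thus $\mathcal E^{p,g}_{0,\tau}(\xi_\tau)=\mathcal E^g_{0,\tau}(\xi_\tau)$ for $\xi\in\mathcal C$ and $\tau\in\mathcal T^p$.

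Given $R\in\mathcal T$, consider the stopping times $S\le R$ such that no martingale jumps in $]\!]S,R[\![$. This family contains $R$ and is stable under countable infima. It therefore has a smallest element, denoted by $\partial R$.

**Definition 2.3 (Height).** For countable ordinals put
$$
R_0=T,\qquad R_{\alpha+1}=\partial R_\alpha,\qquad R_\lambda=\inf_{\alpha<\lambda}R_\alpha\quad(\lambda\text{ a limit}).
$$
The *height* $h$ of $\mathbb F$ is the least $\alpha$ with $R_\alpha=0$. If there is none, $h=\infty$. We write $h<\infty$ when $h$ is a countable ordinal.

**Remark 2.4.** The numbers $E[R_\alpha]$ cannot decrease strictly at uncountably many steps, so the sequence reaches a fixed point of $\partial$. Moreover $\partial$ is monotone, so every fixed point lies below every $R_\alpha$. Hence $h=\infty$ if and only if $\partial R=R$ for some $R\ne0$.

For $\sigma\in\mathcal T$, let $\Lambda^\sigma$ be the compensator of $\mathbf 1_{[\![\sigma,T]\!]}$, with $\Lambda^\sigma_{0-}=0$. It is square integrable, and
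$$
E[H_\sigma]=E\int_{[0,T]}H_t\,d\Lambda^\sigma_t\qquad\text{for predictable }H\ge0.\tag{2.1}
$$
Since $\Delta\Lambda^\sigma$ is the predictable projection of $\mathbf 1_{[\![\sigma]\!]}$, the set $\{\Delta\Lambda^\sigma=1\}$ is the largest predictable subset of $[\![\sigma]\!]$. We call
$$
U(\sigma):=[\![\sigma]\!]\cap\{\Delta\Lambda^\sigma<1\}
$$
the *unannounced part* of $\sigma$. It is empty exactly when $\sigma$ is predictable.

**Lemma 2.5.** *Let $\rho,\sigma,R\in\mathcal T$.*

*(i) $U(\sigma)$ is contained in $]\!]0,T[\![$ and does not meet $]\!]\partial R,R[\![$.*

*(ii) If $\rho\le\sigma$, then $U(\rho)\cap[\![\sigma]\!]\subset U(\sigma)$.*

*Proof.* (i) The sets $[\![\sigma]\!]\cap[\![0]\!]$ and $[\![\sigma]\!]\cap[\![T]\!]=[\![0,\sigma]\!]\cap[\![T]\!]$ are predictable. The martingale $\mathbf 1_{[\![\sigma,T]\!]}-\Lambda^\sigma$ jumps at every point of $U(\sigma)$.

(ii) The set $\{\Delta\Lambda^\sigma=1\}\cap[\![0,\rho]\!]$ is a predictable subset of $[\![\rho]\!]$, so it is disjoint from $U(\rho)$. $\square$

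We finally recall some descriptive set theory [12]. The Borel classes are denoted by $\Sigma^0_\alpha$ and $\Pi^0_\alpha$, starting with the open and the closed sets at $\alpha=1$. The *rank* of a Borel set is the least $\alpha\ge1$ for which it belongs to $\Sigma^0_\alpha\cup\Pi^0_\alpha$. An analytic set is *complete* if every analytic subset of $\mathbb N^{\mathbb N}$ is its preimage under a continuous map. Such a set is not Borel.

Here $\mathbb N=\{0,1,\dots\}$. A *tree* is a subset of $\mathbb N^{<\mathbb N}$ closed under taking initial segments. The children of a node $s$ are written $sk$, $k\in\mathbb N$. We use two facts.

- **(D1)** In the Cantor space, $\Sigma^0_\alpha\ne\Pi^0_\alpha$ for every countable $\alpha\ge1$ [12, Theorem 22.4].
- **(D2)** The trees with an infinite branch form a complete analytic subset of the compact space of all trees [12, Theorem 27.1].

## 3. Reflected BSDE with a continuous obstacle and reduction to the linear case

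Let $\xi\in\mathcal C$ and let $g$ be a Lipschitz driver. By [2, 10], there is a unique $(Y,Z,M,A)\in\mathcal S^2\times\mathbb H^2\times\mathcal M^{2,\perp}\times\mathcal S^2$, with $A$ predictable, nondecreasing and null at $0$, such that
$$
\begin{gathered}
Y_t=\xi_T+\int_t^Tg(u,Y_u,Z_u)\,du-\int_t^TZ_u\,dW_u-(M_T-M_t)+A_T-A_t,\\
Y\ge\xi,\qquad\int_0^T(Y_{u-}-\xi_u)\,dA_u=0 .
\end{gathered}\tag{3.1}
$$
The process $A$ is continuous. Indeed, at a predictable time $\pi>0$,
$$
\Delta A_\pi=Y_{\pi-}-E[Y_\pi\mid\mathcal F_{\pi-}]\le Y_{\pi-}-\xi_\pi,
$$
and the right side vanishes on $\{\Delta A_\pi>0\}$.

**Lemma 3.1.** *The map $\xi\mapsto(Y,Z,A)$ is continuous from $\mathcal C$ to $\mathcal S^2\times\mathbb H^2\times\mathcal S^2$.*

See the Appendix for the proof.

**Lemma 3.2.** *For $\tau\in\mathcal T$ we have $\mathcal E^g_{0,\tau}(\xi_\tau)\le Y_0$, with equality if and only if $Y_\tau=\xi_\tau$ and $A_\tau=0$. The largest time giving equality is*
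$$
\bar\tau=\inf\{t:A_t>0\}\wedge T.
$$
*The supremum in (1.1) equals $Y_0$.*

*Proof.* Let $(X,z,m)$ be as in Definition 2.1, with $\zeta=\xi_\tau$. On $[\![0,\tau]\!]$ write $g(\cdot,Y,Z)-g(\cdot,X,z)=a(Y-X)+b(Z-z)$, with $a,b$ bounded by the Lipschitz constant. Let $d\Gamma=\Gamma(a\,dt+b\,dW)$ and $\Gamma_0=1$. Integration by parts gives
$$
Y_0-X_0=E\Big[\Gamma_\tau(Y_\tau-\xi_\tau)+\int_0^\tau\Gamma_u\,dA_u\Big].\tag{3.2}
$$
Since $\Gamma>0$, the first assertion follows.

By continuity $A_{\bar\tau}=0$. On $\{\bar\tau<T\}$, the last condition in (3.1) gives times $t_n>\bar\tau$, tending to $\bar\tau$, with $Y_{t_n-}=\xi_{t_n}$. Hence $Y_{\bar\tau}=\xi_{\bar\tau}$, and this also holds on $\{\bar\tau=T\}$. Every time with $A_\tau=0$ is at most $\bar\tau$.

Finally, apply (3.2) to the predictable times $(\bar\tau+1/n)\wedge T$. The right side tends to $0$, by right continuity and because $E\sup_{t\le\tau}\Gamma_t^2$ is bounded independently of $\tau$. $\square$

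We call $\tau\in\mathcal T$ *optimal* if equality holds in Lemma 3.2. Thus $\xi\in\mathrm{Sol}(g)$ if and only if some optimal time is predictable.

**Proposition 3.3.** *The map $\Theta(\xi)=\xi+\int_0^\cdot g(u,Y_u,Z_u)\,du$ is a homeomorphism of $\mathcal C$. The data $(g,\xi)$ and $(0,\Theta(\xi))$ have the same optimal times. In particular, $\mathrm{Sol}(g)=\Theta^{-1}(\mathrm{Sol}(0))$.*

*Proof.* Continuity follows from Lemma 3.1. The solution of (3.1) with data $(0,\Theta(\xi))$ is $(Y+\int_0^\cdot g(u,Y_u,Z_u)\,du,\,Z,M,A)$. So the optimal times agree, by Lemma 3.2.

Given $\eta\in\mathcal C$, let $(\hat Y,Z,M,A)$ solve (3.1) with data $(0,\eta)$. Solve pathwise
$$
I_t=\int_0^tg(u,\hat Y_u-I_u,Z_u)\,du .
$$
By Gronwall's lemma and Lemma 3.1, $I$ belongs to $\mathcal C$ and depends continuously on $\eta$. The quadruple $(\hat Y-I,Z,M,A)$ solves (3.1) with data $(g,\eta-I)$, so $\Theta(\eta-I)=\eta$. If $\eta=\Theta(\xi)$, uniqueness for the equation of $I$ gives $\eta-I=\xi$. Hence $\eta\mapsto\eta-I$ is a continuous inverse of $\Theta$. $\square$

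## 4. Existence of an optimal predictable stopping time: a transfinite criterion

In this section $g=0$. For a general driver, replace $\xi$ by $\Theta(\xi)$. Fix $\xi\in\mathcal C$. For $\sigma\in\mathcal T$ define

- $\mathsf d(\sigma)=\inf\{t:\Lambda^\sigma_t>0\}$;
- $\mathsf k(\sigma)=\mathsf k_\xi(\sigma)$, the largest maximizer of $E[\xi_\tau]$ over stopping times $\tau\le\sigma$.

By Lemma 3.2, $\mathsf k(\sigma)$ exists. It equals $\sigma\wedge\bar\tau$, where $\bar\tau$ is computed for the stopped reward $\xi_{\cdot\wedge\sigma}$. Put
$$
\tau_0=\mathsf k(T),\qquad\tau_{\alpha+1}=\mathsf k(\mathsf d(\tau_\alpha)),\qquad\tau_\lambda=\inf_{\alpha<\lambda}\tau_\alpha\quad(\lambda\text{ a limit}).\tag{4.1}
$$

**Theorem 4.1.** *The sequence (4.1) is constant from some countable ordinal on, and its final value $\tau_\infty$ is predictable. Moreover:*

*(i) $\xi\in\mathrm{Sol}(0)$ if and only if $\tau_\infty$ is optimal. In that case $\tau_\infty$ is the largest optimal predictable time.*

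*(ii) If $h<\infty$, then $\tau_\infty=\tau_h$.*

We need three lemmas.

**Lemma 4.2.** *Let $\sigma,R\in\mathcal T$.*

*(i) We have $\mathsf d(\sigma)\le\sigma$, with equality if and only if $\sigma$ is predictable. Every predictable $\pi\le\sigma$ satisfies $\pi\le\mathsf d(\sigma)$.*

*(ii) If $U(\sigma)\subset[\![0,R]\!]$, then $\mathsf d(\sigma)=\sigma$ on $\{\mathsf d(\sigma)>R\}$, and $U(\mathsf d(\sigma))\subset[\![0,R[\![$.*

*Proof.* Write $\Lambda=\Lambda^\sigma$. The set $J=\{\Lambda_-=0<\Lambda\}$ is a predictable subset of $[\![\mathsf d(\sigma)]\!]$.

(i) Formula (2.1) with $H=\mathbf 1_{\{\Lambda=0\}}$ gives $\Lambda_\sigma>0$, so $\mathsf d(\sigma)\le\sigma$. With $H=\mathbf 1_{[\![0,\pi[\![}$ it gives $\Lambda_{\pi-}=0$, so $\pi\le\mathsf d(\sigma)$. In particular $\mathsf d(\sigma)=\sigma$ for predictable $\sigma$. Conversely, if $\mathsf d(\sigma)=\sigma$, then $[\![\sigma]\!]=J$.

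(ii) By assumption the set $]\!]R,T]\!]\setminus[\![\sigma]\!]$ is predictable. By (2.1), $d\Lambda$ does not charge it. On $\{\mathsf d(\sigma)\ge R\}$ there are two possibilities. If $\Lambda_R>0$, then $\mathsf d(\sigma)=R$. If $\Lambda_R=0$, then $d\Lambda$ is carried by $\{\sigma\}$, and $\mathsf d(\sigma)=\sigma$. This proves the first claim. In both cases $\Lambda_{\mathsf d(\sigma)}>0$, so $[\![\mathsf d(\sigma)]\!]\cap[\![R,T]\!]\subset J$. This proves the second. $\square$

Call $\sigma$ *undominated* if $E[\xi_\rho]\le E[\xi_\sigma]$ for all stopping times $\rho\le\sigma$. Equivalently, $\mathsf k(\sigma)=\sigma$.

**Lemma 4.3.** *Every $\tau_\alpha$ is undominated. If $\pi$ is undominated and $\pi\le\sigma$, then $\pi\le\mathsf k(\sigma)$.*

*Proof.* Each $\mathsf k(\sigma)$ is undominated. By continuity of $\xi$, so is a decreasing limit of undominated times.

For the second claim let $\rho=\mathsf k(\sigma)$. From $\xi_{\pi\vee\rho}+\xi_{\pi\wedge\rho}=\xi_\pi+\xi_\rho$ and $E[\xi_{\pi\wedge\rho}]\le E[\xi_\pi]$ we get $E[\xi_{\pi\vee\rho}]\ge E[\xi_\rho]$. Since $\rho$ is the largest maximizer, $\pi\vee\rho=\rho$. $\square$

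**Lemma 4.4.** *Let $\sigma$ be undominated, with $U(\sigma)\subset[\![0,R]\!]$. Put $\sigma'=\mathsf d(\sigma)$ and $\sigma''=\mathsf k(\sigma')$. Then $\sigma''=\sigma$ on $\{\sigma''>R\}$, and $U(\sigma'')\subset[\![0,\partial R]\!]$.*

*Proof.* The event $B=\{R\le\sigma''\}\cap\{R<\sigma'\}$ belongs to $\mathcal F_{\sigma''}$. By Lemma 4.2(ii), $\sigma'=\sigma$ on $B$. Consider the stopping times
$$
\hat\sigma=\sigma\mathbf 1_B+\sigma''\mathbf 1_{B^c}\le\sigma',\qquad\check\sigma=\sigma''\mathbf 1_B+\sigma\mathbf 1_{B^c}\le\sigma .
$$
We have $\xi_{\hat\sigma}+\xi_{\check\sigma}=\xi_\sigma+\xi_{\sigma''}$ and $E[\xi_{\check\sigma}]\le E[\xi_\sigma]$. Hence $E[\xi_{\hat\sigma}]\ge E[\xi_{\sigma''}]$, and therefore $\hat\sigma\le\sigma''$. So $\sigma''=\sigma'=\sigma$ on $B$, and $B$ contains $\{\sigma''>R\}$.

On $\{R\le\sigma''\}\setminus B$ we have $R\le\sigma''\le\sigma'\le R$. Thus $\sigma''=\sigma'$ on all of $\{R\le\sigma''\}$. Lemmas 2.5(ii) and 4.2(ii) now give
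$$
U(\sigma'')\cap[\![R,T]\!]\subset U(\sigma')\cap[\![R,T]\!]=\emptyset .
$$
Lemma 2.5(i) completes the proof. $\square$

*Proof of Theorem 4.1.* The sequence is nonincreasing, so $\tau_{\alpha+1}=\tau_\alpha$ for some countable $\alpha$, and it is constant from then on. By Lemmas 4.2(i) and 4.3, this equality holds exactly when $\tau_\alpha$ is predictable.

(i) An optimal predictable time $\pi$ is undominated. By the same two lemmas and induction, $\pi\le\tau_\alpha$ for all $\alpha$. As $\tau_\infty$ is undominated, $E[\xi_{\tau_\infty}]\ge E[\xi_\pi]$, so $\tau_\infty$ is optimal. The converse is clear.

(ii) We show by induction on $\beta$ that
$$
U(\tau_\beta)\subset[\![0,R_\beta]\!],\qquad\text{and}\qquad\tau_\beta=\tau_\alpha\ \text{ on }\{\tau_\beta>R_\alpha\}\ \text{ for all }\alpha\le\beta .
$$
The case $\beta=0$ is trivial. The successor step follows from Lemma 4.4 with $\sigma=\tau_\beta$ and $R=R_\beta\le R_\alpha$.

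Let $\beta$ be a limit. The second property passes to the infimum. By Lemma 2.5(ii), it implies
$$
U(\tau_\beta)\,\cap\,]\!]R_\alpha,T]\!]\subset U(\tau_\alpha)\,\cap\,]\!]R_\alpha,T]\!]=\emptyset\qquad(\alpha<\beta).
$$
These intervals cover $]\!]R_\beta,T]\!]$, which gives the first property.

For $\beta=h$ we obtain $U(\tau_h)\subset[\![0]\!]$. By Lemma 2.5(i), $\tau_h$ is predictable. $\square$

We now let $\xi$ vary. A map between separable metric spaces is *of class $\gamma$* if preimages of open sets are $\Sigma^0_\gamma$. We use three standard rules [12, §24].

- A finite tuple of maps of class $\gamma$ is of class $\gamma$.
- A pointwise limit of a sequence of maps of class $\gamma$ is of class $\gamma+1$.
- A map of class $\gamma$, followed by a map of finite class $n$, is of class $\gamma+n$.

**Lemma 4.5.** *The maps $\mathsf d:\mathcal T\to\mathcal T$ and $\mathsf k:\mathcal C\times\mathcal T\to\mathcal T$ are of finite class.*

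This is also proved in the Appendix.

**Corollary 4.6.** *For every countable $\alpha$, the map $\xi\mapsto\tau_\alpha$ is of some class less than $\alpha+\omega$. The set $\mathrm{Sol}(0)$ is analytic. If $h<\infty$, it is Borel of rank less than $h+\omega$.*

*Proof.* The first claim follows by induction. The map $\xi\mapsto\tau_0$ is of finite class, and a successor step adds a finite amount to the class. At a limit $\lambda$, all earlier maps are of class $\lambda$, so $\xi\mapsto\tau_\lambda$ is of class $\lambda+1$.

The set $\mathrm{Opt}=\{(\xi,\tau):\tau\text{ is optimal for }\xi\}$ is closed in $\mathcal C\times\mathcal T$. The set $\mathcal T^p=\{\sigma:\mathsf d(\sigma)=\sigma\}$ is Borel. Since $\mathrm{Sol}(0)$ is the projection of $\mathrm{Opt}\cap(\mathcal C\times\mathcal T^p)$, it is analytic. If $h<\infty$, Theorem 4.1 identifies it with the preimage of $\mathrm{Opt}$ under $\xi\mapsto(\xi,\tau_h)$. $\square$

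## 5. Lower bounds and the classification of filtrations

**Theorem 5.1.** *Under the assumptions of Section 2, the following holds for every Lipschitz driver $g$.*

*(i) $\mathrm{Sol}(g)=\mathcal C$ if and only if $h=1$, that is, if and only if no martingale jumps before $T$.*

*(ii) If $h<\infty$, then $\mathrm{Sol}(g)$ is Borel, and its rank $r$ satisfies $h\le r+1$ and $r<h+\omega$.*

*(iii) If $h=\infty$, then $\mathrm{Sol}(g)$ is complete analytic.*

All the lower bounds come from one construction. Let $\mathbb S$ be a nonempty tree in which every node $s$ is either a *leaf*, with no children, or an *inner node*, with all the children $sk$. Call a subtree $\mathbb G\subset\mathbb S$ *cofinite* if it contains the root $\varnothing$, and contains all but finitely many children of each inner node that it contains.

**Proposition 5.2.** *Suppose that stopping times $(R^s)_{s\in\mathbb S}$ in $\mathcal T$ satisfy*
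$$
\partial R^\varnothing\ne0,\qquad R^s\le\partial R^{sk}\quad\text{for every inner node }s\text{ and every }k.\tag{5.1}
$$
*Then there is a continuous map $\mathbb D\mapsto\xi^{\mathbb D}$, from the product space of subsets of $\mathbb S$ to $\mathcal C$, such that*
$$
\xi^{\mathbb D}\in\mathrm{Sol}(0)\iff\text{some cofinite subtree is disjoint from }\mathbb D .
$$
*Each $\xi^{\mathbb D}$ starts at $0$ and has $(2+2T)$-Lipschitz paths.*

The idea is the following. The agent enters a node $s$ at an unannounced time. She is then offered exits that accumulate just after that time. Between two exits, a Brownian lottery may close all later ones. If the $k$-th lottery does so, she must wait, and may be moved to $sk$. By choosing an early exit she can rule out any finite set of children. She cannot rule out infinitely many, because there is no first exit. Time spent after entering $\mathbb D$ is penalized.

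Call $\rho\in\mathcal T$ a *surprise* if every predictable subset of $[\![\rho]\!]\cap[\![0,T[\![$ is evanescent.

**Lemma 5.3.** *For $S,R\in\mathcal T$ there is a surprise $\rho$ such that*
$$
S<\rho<R\ \text{ on }\{\rho<T\},\qquad P(\rho<T\mid\mathcal F_S)>0\ \text{ on }\{S<\partial R\}.
$$

*Proof.* Call a surprise *admissible* if it has the first property; the constant $T$ is admissible. Admissible times can be pasted along countable $\mathcal F_S$-measurable partitions, because $\mathbf 1_H\mathbf 1_{]\!]S,T]\!]}$ is predictable for $H\in\mathcal F_S$. So there is an admissible $\rho$ for which $H=\{P(\rho<T\mid\mathcal F_S)>0\}$ contains the corresponding event of every admissible time.

Suppose that $C=\{S<\partial R\}\setminus H$ has positive probability. Then $S'=S\mathbf 1_C+R\mathbf 1_{C^c}$ is a stopping time, $S'\le R$, and $S'<\partial R$ on $C$. By minimality of $\partial R$, some martingale $N$ jumps in $]\!]S',R[\![$. After changing its sign if necessary, there is $\varepsilon>0$ such that, with positive probability, $N$ has a jump larger than $\varepsilon$ in this interval.

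Let $\rho'$ be the first such jump time, and $\rho'=T$ if there is none. It is a surprise, since the jump of a martingale at a predictable time has mean zero. So $\rho'$ is admissible, and $\{\rho'<T\}$ is a non-null subset of $C$. This contradicts the choice of $H$. $\square$

*Proof of Proposition 5.2.*

**(1) Entrance times.** We define surprises $b_s$, $s\in\mathbb S$, with $b_s<R^s$ on $\{b_s<T\}$. The value $b_s=T$ means that $s$ is never entered. Let $b_\varnothing$ be given by Lemma 5.3 for the pair $(0,R^\varnothing)$. By (5.1), $P(b_\varnothing<T)>0$.

Suppose that $b_s$ is defined and that $s$ is inner. Omitting $s$ from the notation, consider the predictable times
$$
t_k=b_s+2^{-k}(T-b_s),\qquad m_k=\tfrac12(t_{k+1}+t_k),\qquad k\ge0 .
$$
On $\{b_s<T\}$, the variable $\zeta_k=(W_{m_k}-W_{t_{k+1}})/\sqrt{m_k-t_{k+1}}$ is standard normal conditionally on $\mathcal F_{t_{k+1}}$. Put $\zeta_k=0$ elsewhere.

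Divide $\mathbb R$ into $2^k$ intervals of equal Gaussian mass. Let $I_k$ be the first of these intervals $I$ that maximizes $P(\zeta_k\in I,\ m_k<R^s\mid\mathcal F_{t_{k+1}})$. This choice is $\mathcal F_{t_{k+1}}$-measurable. Hence the event $B_k=\{b_s<T,\ \zeta_k\in I_k\}\in\mathcal F_{m_k}$ satisfies $P(B_k)\le2^{-k}$ and
$$
P(B_k\cap\{m_k<R^s\}\mid\mathcal F_{t_{k+1}})\ge2^{-k}P(m_k<R^s\mid\mathcal F_{t_{k+1}}).\tag{5.2}
$$

Note that $B_0=\{b_s<T\}$. By the Borel–Cantelli lemma, on this event there is a largest $k$ for which $B_k$ occurs; call it $\ell_s$. Put $\theta_s=m_{\ell_s}$ on $B_0$, and $\theta_s=T$ elsewhere. This is a stopping time, namely the earliest $m_k$ at which $B_k$ occurs. On $B_0$ we have $b_s<\theta_s<T$.

Put $S_{sk}=\theta_s$ on $\{b_s<T,\ \ell_s=k\}$, and $S_{sk}=T$ elsewhere. Let $b_{sk}$ be given by Lemma 5.3 for the pair $(S_{sk},R^{sk})$. Finally put $e_s=\inf_kb_{sk}$.

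Only the child $s\ell_s$ can be entered, and only after $\theta_s$. So the entered nodes lie on one branch, and the intervals $]\!]b_s,e_s[\![$ of distinct inner nodes are disjoint.

**(2) The reward.** For inner $s$ define
$$
\phi^s_t=\operatorname{dist}\big(t\wedge\theta_s,\ [0,b_s]\cup\{t_k:k\ge0\}\big),\qquad V^s_t=E[e_s\mid\mathcal F_t]-t\wedge e_s .
$$
Both processes are adapted and take values in $[0,T]$, and $\phi^s$ is $1$-Lipschitz. On $\{b_s=T\}$ we have $\phi^s\equiv0$. On $\{b_s<T\}$,
$$
\{t:\phi^s_t=0\}=[0,b_s]\cup\{t_k:k>\ell_s\}.\tag{5.3}
$$
Choose constants $c_s>0$ with $\sum_{s\in\mathbb S}c_s\le1$, and set
$$
\xi^{\mathbb D}_t=t\wedge b_\varnothing+\sum_{s\text{ inner}}c_s\Big(\int_0^{t\wedge e_s}\phi^s_u\,du-\int_0^tV^s_u\,d\phi^s_u\Big)-\sum_{s\in\mathbb D}c_s(t-b_s)^+ .
$$
This process is adapted and $(2+2T)$-Lipschitz. The map is continuous, since $\|\xi^{\mathbb D}-\xi^{\mathbb D'}\|\le T\sum_{s\in\mathbb D\triangle\mathbb D'}c_s$.

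For $\tau\in\mathcal T$ we have $V^s_\tau=E[(e_s-\tau)^+\mid\mathcal F_\tau]$. Integrating $\phi^sV^s$ by parts gives
$$
E\big[\phi^s_\tau(e_s-\tau)^+\big]=E\Big[\int_0^\tau V^s_u\,d\phi^s_u-\int_0^{\tau\wedge e_s}\phi^s_u\,du\Big].
$$
Consequently
$$
E[b_\varnothing]-E[\xi^{\mathbb D}_\tau]=E\Big[(b_\varnothing-\tau)^++\sum_{s\text{ inner}}c_s\phi^s_\tau(e_s-\tau)^++\sum_{s\in\mathbb D}c_s(\tau-b_s)^+\Big].
$$
All terms on the right are nonnegative, and they vanish for $\tau=b_\varnothing$. So $\tau$ is optimal if and only if

- **(a)** $\tau\ge b_\varnothing$;
- **(b)** $\tau\ge e_s$ on $\{\phi^s_\tau>0\}$, for every inner $s$;
- **(c)** $\tau\le b_s$ for every $s\in\mathbb D$.

**(3) A cofinite subtree gives an optimal predictable time.** Let $\mathbb G$ be cofinite and disjoint from $\mathbb D$. For each inner $s\in\mathbb G$, choose $k_s$ such that $sk\in\mathbb G$ for all $k\ge k_s$. Put $\pi_s=t_{k_s}$ on $\{t_{k_s}\le\theta_s\}$, and $\pi_s=T$ elsewhere. This event belongs to $\mathcal F_{t_{k_s}-}$, so $\pi_s$ is predictable.

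We have $\pi_s<T$ exactly when $s$ is entered and $\ell_s<k_s$. In that case $b_s<\pi_s<\theta_s<e_s$ and $\phi^s_{\pi_s}=0$.

Let $\pi=T\wedge\inf_s\pi_s$. When $\pi<T$, the infimum is attained by the first node on the entered branch with $\pi_s<T$. Hence $[\![\pi,T]\!]=[\![T]\!]\cup\bigcup_s[\![\pi_s,T]\!]$, and $\pi$ is predictable.

Condition (a) is clear. For (b), suppose that $\phi^s_\pi>0$ and $\pi<e_s$. Then $b_s<\pi<e_s$. By disjointness of the intervals, $\pi=\pi_s<T$. So $\phi^s_\pi=0$, a contradiction.

For (c), we show by induction on the length of $s$ that $b_s<\pi$ implies $s\in\mathbb G$. The root belongs to $\mathbb G$. If $b_{sk}<\pi$, then $s\in\mathbb G$ and $\ell_s=k$. The inequality $k<k_s$ would give $\pi\le\pi_s<b_{sk}$. So $k\ge k_s$, and $sk\in\mathbb G$.

**(4) An optimal predictable time gives a cofinite subtree.** Let $\pi$ be predictable and optimal. Put
$$
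\mathbb G=\{s\in\mathbb S:P(b_s<\pi)>0\}.
$$
This is a tree, and by (c) it is disjoint from $\mathbb D$. By (a), the predictable set $[\![\pi]\!]\cap[\![0,b_\varnothing]\!]$ lies in the graph of the surprise $b_\varnothing$. Hence $\pi>b_\varnothing$ on $\{b_\varnothing<T\}$, and $\varnothing\in\mathbb G$.

Let $s\in\mathbb G$ be inner, and put $C_k=\{t_{k+1}<\pi\wedge\theta_s\}\in\mathcal F_{t_{k+1}}$. On $\{b_s<\pi\}$ we have $b_s<\theta_s$ and $b_s<R^s$. So the events $C_k\cap\{m_k<R^s\}$ increase to $\{b_s<\pi\}$, and have positive probability for all large $k$. Fix such a $k$. By (5.2), the event
$$
F=C_k\cap B_k\cap\{m_k<R^s\}\in\mathcal F_{m_k}
$$
has positive probability.

On $F$ we have $\ell_s=k$, and therefore $S_{sk}=m_k<R^s\le\partial R^{sk}$. In particular $F\in\mathcal F_{S_{sk}}$. By Lemma 5.3, the event $F'=F\cap\{b_{sk}<T\}$ has positive probability. On $F'$ we have $\pi>t_{k+1}$, so (5.3) and (b) give $\pi\ge e_s=b_{sk}$.

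It remains to exclude equality. We have $\phi^s>0$ on $]\!]S_{sk},T]\!]$, and $e_s=b_{sk}$ on $\{S_{sk}<T\}$. By (b), the predictable set $[\![\pi]\!]\,\cap\,]\!]S_{sk},b_{sk}]\!]$ therefore lies in $[\![b_{sk}]\!]$. Since $b_{sk}$ is a surprise, $P(\pi=b_{sk}<T)=0$. Thus $\pi>b_{sk}$ on $F'$, and $sk\in\mathbb G$ for all large $k$. $\square$

*Proof of Theorem 5.1.* By Proposition 3.3 we may take $g=0$. The upper bounds are given by Corollary 4.6.

**(i)** If $h=1$, then $\partial T=0$. By Lemma 2.5(i) every stopping time is predictable, including the optimal time $\bar\tau$. If $h\ne1$, apply Proposition 5.2 with $\mathbb S=\mathbb D=\{\varnothing\}$ and $R^\varnothing=T$.

**(ii)** Suppose that $r+1<h$, so that $\partial R_r\ne0$. Let $Q$ be any $\Sigma^0_r$ or $\Pi^0_r$ subset of the Cantor space. Assign level $0$ to clopen sets, and level $\beta\ge1$ to the sets in $\Sigma^0_\beta\cup\Pi^0_\beta$. A set of level $\beta\ge1$ is the limit of a monotone sequence of sets of lower levels.

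Starting with $Q_\varnothing=Q$ and $\beta(\varnothing)=r$, we thus obtain a tree $\mathbb S$ and sets $Q_s$ of levels $\beta(s)$. The leaves are the nodes with $\beta(s)=0$. At each inner node,
$$
\beta(sk)<\beta(s),\qquad\mathbf 1_{Q_s}=\lim_k\mathbf 1_{Q_{sk}} .
$$
The times $R^s=R_{\beta(s)}$ satisfy (5.1), since $R_{\beta(s)}\le R_{\beta(sk)+1}=\partial R^{sk}$.

For a point $x$ of the Cantor space, let $\mathbb D(x)$ be the set of leaves $s$ with $x\notin Q_s$. It depends continuously on $x$. If $x\in Q$, then the nodes $s$ such that $x\in Q_u$ for every initial segment $u$ of $s$, including $s$ itself, form a cofinite subtree disjoint from $\mathbb D(x)$. Conversely, if $\mathbb G$ is a cofinite subtree disjoint from $\mathbb D(x)$, induction on $\beta(s)$ gives $x\in Q_s$ for all $s\in\mathbb G$. Therefore
$$
x\in Q\iff\xi^{\mathbb D(x)}\in\mathrm{Sol}(0).
$$
So all $\Sigma^0_r$ sets and all $\Pi^0_r$ sets are continuous preimages of a single set of rank $r$. The two classes then coincide, contrary to (D1).

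**(iii)** By Remark 2.4, there is $R\ne0$ with $\partial R=R$. Take $\mathbb S=\mathbb N^{<\mathbb N}$ and $R^s=R$ for all $s$. Order sequences of equal length coordinatewise. For a tree $\mathbb A$ put
$$
\mathbb D(\mathbb A)=\{s:\text{there is no }u\in\mathbb A\text{ of the same length with }u\le s\}.
$$
This depends continuously on $\mathbb A$, because only finitely many $u$ lie below a given $s$.

If $\mathbb A$ has an infinite branch $x$, the sequences that dominate an initial segment of $x$ form a cofinite subtree disjoint from $\mathbb D(\mathbb A)$. Conversely, any cofinite subtree disjoint from $\mathbb D(\mathbb A)$ has an infinite branch $y$. The elements of $\mathbb A$ dominated by an initial segment of $y$ then form an infinite, finitely branching tree. By König's lemma, $\mathbb A$ has an infinite branch.

Thus $\xi^{\mathbb D(\mathbb A)}\in\mathrm{Sol}(0)$ if and only if $\mathbb A$ has an infinite branch. We conclude by (D2). $\square$

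**Corollary 5.4.** *Let $h=\infty$.*

*(i) No Borel map $\Psi:\mathcal C\to\mathcal T$ assigns an optimal predictable time to every $\xi\in\mathrm{Sol}(g)$.*

*(ii) For every countable $\alpha$ there is a reward for which $\tau_{\alpha+1}\ne\tau_\alpha$ in (4.1).*

*Proof.* Given such a $\Psi$, the set $\mathrm{Sol}(g)$ would be defined by the Borel conditions $\Psi(\xi)\in\mathcal T^p$ and $(\Theta(\xi),\Psi(\xi))\in\mathrm{Opt}$. This contradicts Theorem 5.1(iii). If (ii) failed for some $\alpha$, then $\xi\mapsto\tau_\alpha$ would be such a map for $g=0$. $\square$

**Remark 5.5.** For $g=0$, the lower bounds use only uniformly bounded, uniformly Lipschitz rewards. They also apply to the larger reward space of [3], which contains $\mathcal C$ isometrically. The upper bounds are proved only for continuous rewards, and we do not determine the finite error in Theorem 5.1(ii).

## 6. Some additional results: examples and generic existence

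**Example 6.1 (Infinite height).** Suppose that there is an $\mathbb F$-Poisson process. Whenever $P(S<T)>0$, it jumps in $]\!]S,T[\![$ with positive probability. So $\partial T=T$ and $h=\infty$. The same holds if, for each $n\ge1$, a fair coin independent of the past is tossed at time $T(1-2^{-n})$.

**Example 6.2 (Every countable height occurs).** Let $\gamma\ge1$ be a countable ordinal. Choose real numbers $(r_\alpha)_{\alpha\le\gamma}$, strictly decreasing and continuous at limits, with $r_0=T$ and $r_\gamma=0$. Let $\mathbb F$ be the usual augmentation of the filtration generated by $W$ and by independent fair coins tossed at the times $r_\alpha$, $0<\alpha<\gamma$. The zero-one law makes $\mathcal F_0$ trivial.

On $[r_{\alpha+1},r_\alpha[$ this is a Brownian filtration with an independent initial enlargement, so no martingale jumps inside that interval. Each coin gives a martingale that jumps almost surely at its tossing time. Hence $R_\alpha=r_\alpha$ and $h=\gamma$.

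Although it fails in general, the existence statement of [3] holds at time $0$ for most continuous rewards.

**Proposition 6.3.** *Under the assumptions of Section 2, for every Lipschitz driver, the rewards all of whose optimal times are predictable form a comeagre subset of $\mathcal C$. In particular $\mathrm{Sol}(g)$ is comeagre.*

*Proof.* By Proposition 3.3 we may take $g=0$.

**(1) Rewards with a positive optimal predictable time are dense.** Let $\sigma$ be optimal for $\xi$. The martingale $N=Y+A$ satisfies $N\ge\xi$ and $N_\sigma=\xi_\sigma$. For $c,\varepsilon>0$ put
$$
\pi=(\sigma+\varepsilon)\wedge T,\qquad\rho=(\sigma+2\varepsilon)\wedge T,\qquad G=\{N_\rho-\xi_\rho\le c\},
$$
and
$$
\begin{aligned}
\xi'_t&=\xi_{t\wedge\sigma}-\tfrac c\varepsilon(t\wedge\rho-t\wedge\pi)+\mathbf 1_G(\xi_t-\xi_{t\wedge\rho}),\\
N'_t&=N_{t\wedge\sigma}+\mathbf 1_G(N_t-N_{t\wedge\rho}).
\end{aligned}
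$$
Then $\xi'\in\mathcal C$, and $N'$ is a martingale. Clearly $N'\ge\xi'$ up to time $\rho$, with equality at $\pi$. For $t>\rho$,
$$
N'_t-\xi'_t=c+\mathbf 1_G\big((N_t-\xi_t)-(N_\rho-\xi_\rho)\big)\ge0 .
$$
So the predictable time $\pi>0$ is optimal for $\xi'$. As $\varepsilon\to0$, right continuity gives $P(G)\to1$, and hence $\limsup\|\xi'-\xi\|\le c$.

**(2) A Baire category argument.** For $n\ge1$, let $O_n$ be the set of $\sigma\in\mathcal T$ such that
$$
P(0<\sigma-\rho<1/n)>1-2^{-n}\qquad\text{for some }\rho\in\mathcal T .
$$
It is open and contains every positive predictable time. If $\sigma$ belongs to all $O_n$, with witnesses $\rho_n$, the Borel–Cantelli lemma gives $[\![\sigma,T]\!]=\limsup_n\,]\!]\rho_n,T]\!]$. So $\sigma$ is predictable.

Let $\mathcal U_n$ be the set of rewards for which, for some $\delta>0$, all $\delta$-optimal times lie in $O_n$. It is open in $\mathcal C$.

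Take $\xi'$ and $\pi$ from step (1), and add to $\xi'$ the adapted process
$$
c'\big(t\wedge\pi-(t-\pi)^+\big)=c'(\pi-|t-\pi|),\qquad c'>0 .
$$
Every $\delta$-optimal time $\tau$ of the sum satisfies $E|\tau-\pi|\le\delta/c'$. So the sum lies in $\mathcal U_n$, and $\mathcal U_n$ is dense. For rewards in $\bigcap_n\mathcal U_n$, every optimal time is predictable. $\square$

## 7. Appendix

*Proof of Lemma 3.1.* We follow the usual a priori estimate of [8]. Fix $\xi$, and let $\delta$ denote differences between the objects associated with $\xi'$ and with $\xi$. The minimality conditions give
$$
\delta Y_{u-}\,d(\delta A)_u\le\delta\xi_u\,d(\delta A)_u\le\sup_t|\delta\xi_t|\,d(A+A')_u .
$$
Put $q^2=\|\delta Y\|^2+\|\delta Z\|_{\mathbb H^2}^2+E[(\delta M_T)^2]$. Apply Itô's formula to $e^{\beta t}(\delta Y_t)^2$, with $\beta$ large enough to absorb the Lipschitz term. Taking expectations, and then using the Burkholder–Davis–Gundy inequality, we obtain
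$$
q^2\le C\|\delta\xi\|\big(\|\delta\xi\|+\|A_T+A'_T\|_{L^2}\big).
$$
Here and below, $C$ depends only on $T$ and the Lipschitz constant. Equation (3.1) gives $\|\delta A\|\le Cq$. Therefore
$$
q^2\le C\|\delta\xi\|\big(\|\delta\xi\|+\|A_T\|_{L^2}+q\big).
$$
So $q$ and $\|\delta A\|$ tend to $0$ as $\xi'\to\xi$. $\square$

*Proof of Lemma 4.5.* Let $L$ be a nonnegative nondecreasing process depending on a parameter. Suppose that, for each $t$, the variable $L_t\in L^2$ is a function of class $n$ of the parameter. With limits in $L^1$,
$$
T\wedge\inf\{t:L_t>0\}=\lim_{m\to\infty}\lim_{j\to\infty}\frac Tm\sum_{i=1}^m\big(1-jL_{iT/m}\big)^+ .
$$
So this time is a function of class $n+2$.

For $\mathsf k$, let $L$ be the increasing process in (3.1) with data $(0,\xi_{\cdot\wedge\sigma})$. It is continuous in $(\xi,\sigma)$, by dominated convergence and Lemma 3.1.

For $\mathsf d$, take $L=\Lambda^\sigma$. Let $X$ be bounded and $\mathcal F_T$-measurable. Put $X_u=E[X\mid\mathcal F_u]$, with $X_u=X_0$ for $u<0$. The predictable projection of $X$ is $X_-$, so (2.1) gives
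$$
E[X\Lambda^\sigma_t]=E\big[X_{\sigma-}\mathbf 1_{\{\sigma\le t\}}\big]=\lim_{j\to\infty}E\Big[\big(1-j(\sigma-t)^+\big)^+\,j\int_{\sigma-1/j}^\sigma X_u\,du\Big].
$$
Each expectation on the right is continuous in $\sigma$, so the left side is of class $2$. Expand $\Lambda^\sigma_t$ in an orthonormal basis of $L^2(\mathcal F_T)$ made of bounded variables. This shows that $\sigma\mapsto\Lambda^\sigma_t$ is of class $3$. $\square$
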